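# Langevin Monte Carlo beyond Order 3/2 with an Optimal Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretizations of the overdamped Langevin dynamics are a standard tool for sampling in high dimension, and their accuracy is limited by a stepsize-dependent bias. Recent randomized schemes have $\mathcal W_2$-bias $O(dh^{3/2})$ beyond log-concavity, provided that the gradient and the Hessian of the potential are Lipschitz. We construct an explicit, Hessian-free randomized Runge–Kutta scheme with bias $O(\sqrt d\,h^{5/2}\log(1/h))$, assuming only a Lipschitz gradient and a log-Sobolev inequality. It evaluates $O(\log^2(1/h))$ gradients per step in every dimension. The mixing cost thus falls from $\tilde O(d^{2/3}\epsilon^{-2/3})$ to $\tilde O(d^{1/5}\epsilon^{-2/5})$ gradients. The number of stages has optimal order. In high dimension, the smallest worst-case bias of an $s$-stage scheme is $e^{-\Theta(\sqrt s)}\sqrt d\,h^{3/2}$, up to constants, for $3\le s\lesssim\log^2(1/h)$. Every order above $3/2$ requires $\Omega(\log^2(1/h))$ stages, even for strongly convex potentials with a Lipschitz Hessian.

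## 1 Introduction

Let $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ be a probability distribution on $\mathbb R^d$. It is invariant for the overdamped Langevin dynamics
$$\mathrm dX(t)=-\nabla U(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t).\tag{1}$$
Langevin Monte Carlo (LMC) algorithms discretize (1) with a stepsize $h$. The $\mathcal W_2$-distance to $\pi$ that remains after many steps is their *bias*. We call each gradient evaluation within a step a *stage*.

For strongly convex $U$ with a Lipschitz gradient, the classical bias bound for the Euler scheme is $O(\sqrt{dh})$ (Durmus & Moulines, 2019). The randomized midpoint rule of Shen & Lee (2019) gives $O(\sqrt d\,h)$, also beyond log-concavity (Wang & Yang, 2026). Runge–Kutta schemes reach $O(d^{3/2}h^{3/2})$ when the third derivative is also Lipschitz (Li et al., 2019; Yang & Wang, 2026).

Our starting point is Theorem 3.9 of Anonymous (2026). It gives bias $O(dh^{3/2})$ for a randomized Taylor scheme (RT-LMC) and a three-stage variant (RRK-LMC). Its hypotheses are a Lipschitz gradient, a Lipschitz Hessian, dissipativity and exponential ergodicity. Under strong convexity and a Lipschitz gradient, Chen et al. (2026b) proved that Heun's method has bias $O(\sqrt d\,h^{3/2})$, and that this is sharp for that method. Both results stop at order $3/2$, which raises two questions.

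**(Q1).** *Can a Runge–Kutta discretization of (1) have order above $3/2$ and dimension dependence $\sqrt d$, without convexity or higher smoothness?*

**(Q2).** *How many stages does this take?*

**Contributions.**

- We construct a scheme, RQ-LMC, that has order $5/2$ up to a logarithm (Theorem 3.5). It needs neither a Lipschitz Hessian nor dissipativity, and its constants are polynomial in the condition number. A simplified version, Q-LMC, gains a factor $\sqrt d$ over the bound for RRK-LMC with the same number of stages.
- We determine how the best possible bias depends on the number of stages. For each order in $(3/2,5/2)$, $\Theta(\log^2(1/h))$ stages are necessary and sufficient (Theorem 3.8 and Corollary 3.9). The lower bound holds under all the hypotheses of Anonymous (2026), and it shows that no sharper analysis of RT-LMC or RRK-LMC can give our rate.

| Scheme | Assumptions besides a Lipschitz gradient | Stages | Bias |
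|---|---|---|---|
| RRK-LMC (Anonymous, 2026) | ergodicity, dissipativity, Lipschitz Hessian | 3 | $dh^{3/2}$ |
| Heun (Chen et al., 2026b) | strong convexity | 2 | $\sqrt d\,h^{3/2}$ |
| Q-LMC | log-Sobolev | 3 | $\sqrt d\,h^{3/2}$ |
| RQ-LMC | log-Sobolev | $O(\log^2(1/h))$ | $\sqrt d\,h^{5/2}\log(1/h)$ |

These results concern the bias attainable at a given cost per step. They do not set a record for the total number of queries among all samplers. Smoothed Picard HMC needs $\tilde O(d^{1/6}\epsilon^{-1/3})$ queries (Chen et al., 2026a), and the recursive samplers of OpenAI (2026) and Guo et al. (2026) attain any positive power of $d$ in total variation. The per-step cost bound of Guo et al. is a small power of $1/h$ times a power of $\log d$, with $h$ tied to $d$. It does not answer (Q2).

Section 2 constructs the schemes, Section 3 states the results, and Section 4 works through a Gaussian example. The appendices contain the proofs.

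## 2 Accelerated Langevin Monte Carlo via Quadrature and Moment Corrections

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The law of $Z$ is $\mathcal L(Z)$, and $\gamma$ is the standard Gaussian measure. We put $\operatorname{Cov}(A,B)=\mathbb E(A-\mathbb EA)(B-\mathbb EB)^T$ and $\operatorname{sym}M=(M+M^T)/2$. Relative entropy and relative Fisher information are $\mathrm{KL}$ and $\mathrm{FI}$. All initial laws have finite second moments. The constants $c,C>0$ are universal and may change from line to line.

The Mehler operator is $P_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}H)$ with $H\sim\gamma$. It multiplies the Hermite component of degree $k$ by $\rho^k$. Finally, $L$ is the Lipschitz constant of $\nabla U$ and
$$\eta:=Lh.$$

### 2.2 The schemes and the idea behind them

We approximate the proximal sampler (Lee et al., 2021; Chen et al., 2022), a time discretization of (1) that preserves $\pi$ exactly. From $x$ it draws $y=x+\sqrt h\,\xi$ with $\xi\sim\gamma$. It then draws the next state from the density proportional to $e^{-U(x')-|x'-y|^2/(2h)}$.

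Write $x'=\bar y+\sqrt h\,z$, where $\bar y:=y-h\nabla U(y)$. Then $z$ has law $\mu_y\propto e^{-V}\gamma$, where
$$\nabla V(z)=g(z):=\sqrt h\,\big[\nabla U(\bar y+\sqrt h\,z)-\nabla U(y)\big].\tag{2}$$
Our schemes have the form
$$Y_n=X_n+\sqrt h\,\xi_n,\qquad X_{n+1}=Y_n-h\nabla U(Y_n)+\sqrt h\,\hat z_n,\tag{3}$$
where $\hat z_n$ is an approximate sample from $\mu_{Y_n}$, generated with fresh randomness. Below, $G,H,H_0,H_1,H_2\sim\gamma$ and $\tau\sim\mathcal U(0,1)$ are independent.

The map $g$ is $\eta$-Lipschitz. To first order in $\eta$, the vector $G-\int_0^1P_\rho g(G)\,\mathrm d\rho$ has law $\mu_y$. We replace the integral by a quadrature rule $(\rho_j,w_j)$ on $[0,1]$, and the Gaussian average by one sample:
$$F(x):=\sum_jw_j\,g\big(\rho_jx+\sqrt{1-\rho_j^2}\,H\big).\tag{4}$$

**• Quadrature LMC (Q-LMC).** Use the two-point Gauss–Legendre rule and set $\hat z=G-F(G)$. This takes three stages. For this scheme we put $\delta:=1$.

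**• Randomized quadrature LMC (RQ-LMC).** Fix an integer $p\ge2$ and put $\delta:=2^{1-p}$. Use the $p$-point Gauss–Legendre rule on each interval $[1-2^{-i},1-2^{-i-1}]$, $0\le i<p$, and on $[1-2^{-p},1]$.

Errors in the mean and covariance accumulate polynomially in the number of steps. The other errors turn out to accumulate at most logarithmically. We therefore add two terms that correct just these two moments at second order. The first is
$$R:=g\big(G'-F(G')\big)-g(G'),\qquad G':=\tfrac12G+\tfrac{\sqrt3}2H_0.\tag{5}$$
For the second, let $\rho_{ij}:=\rho_i\rho_j+\sqrt{(1-\rho_i^2)(1-\rho_j^2)}$ and
$$\chi(r):=\sum_{i,j}w_iw_j\mathbf 1_{\{r<\rho_{ij}\}}-\sum_iw_i\mathbf 1_{\{r<\rho_i\}}\in[-1,1].$$
With $\sigma:=\sqrt{1-\tau}$, $A:=\sqrt\tau H_1+\sigma H_2$ and $B_\pm:=\sqrt\tau H_1\pm\sigma G$, set
$$\Delta:=\frac{g(B_+)-g(B_-)}\sigma,\qquad S:=\frac{\chi(\tau)}8\,\mathbf 1_{\{\sigma\ge\eta^{1/4}\}}\big[g(A+\Delta)-g(A-\Delta)\big].\tag{6}$$
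RQ-LMC is (3) with
$$\hat z:=G-F(G)-R-S.\tag{7}$$
A step takes $2p(p+1)+7$ stages, which can be evaluated in three parallel rounds.

## 3 Main results

**Assumption 3.1** (Gradient Lipschitz condition). $U\in C^2(\mathbb R^d)$ and $\|\nabla^2U\|\le L$ everywhere.

Let $\hat{\mathsf P}$ be the transition kernel of $(Y_n)$ in (3). Let $\mathsf P$ be the kernel obtained when $\hat z_n$ is an exact sample from $\mu_{Y_n}$. It preserves $\pi_h:=\pi*N(0,hI)$. Put
$$\varrho:=\delta\eta+\eta^2\log(1/\eta).$$

**Proposition 3.2** (Finite-time error bounds). *Let Assumption 3.1 hold and $\eta\le c$. For both schemes, every law $\nu$ and every $N\le1/\eta$,*
$$\mathcal W_2(\nu\hat{\mathsf P}^N,\nu\mathsf P^N)\le C\varrho\big(\sqrt{dh}+h\|\nabla U\|_{L^2(\nu)}\big).$$

The proof is in Appendix A. Long times require one more hypothesis.

**Assumption 3.3** (Log-Sobolev inequality). For some $\alpha\in(0,L]$ and all $\mu$, $\mathrm{KL}(\mu\|\pi)\le\mathrm{FI}(\mu\|\pi)/(2\alpha)$. We write $\kappa:=L/\alpha$.

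This follows from the ergodicity hypothesis $\mathcal W_2(\mu p_t,\pi)\le\mathcal Ke^{-\lambda t}\mathcal W_2(\mu,\pi)$ of Anonymous (2026), where $p_t$ is the semigroup of (1). Indeed, take $t_0=\lambda^{-1}\log(2\mathcal K)$. The Bakry–Émery estimate $\mathrm{FI}(\mu p_t\|\pi)\le e^{2Lt}\mathrm{FI}(\mu\|\pi)$ gives
$$\mathcal W_2(\mu,\pi)\le2\mathcal W_2(\mu,\mu p_{t_0})\le2\int_0^{t_0}\!\sqrt{\mathrm{FI}(\mu p_t\|\pi)}\,\mathrm dt\le2t_0e^{Lt_0}\sqrt{\mathrm{FI}(\mu\|\pi)}.$$
The HWI inequality $\mathrm{KL}\le\mathcal W_2\sqrt{\mathrm{FI}}+\frac L2\mathcal W_2^2$ (Otto & Villani, 2000) then yields Assumption 3.3 with a dimension-free $\alpha$.

**Proposition 3.4** (Contraction of the exact chain). *Let Assumptions 3.1 and 3.3 hold and $\eta\le c$. For a suitable universal $a\ge1$, define*
$$\mathcal E(\nu)^2:=\inf_\mu\Big\{\mathcal W_2^2(\nu,\mu)+\frac{\mathrm{KL}(\mu\|\pi_h)}{4a^2L}\Big\}.$$
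*Then $\mathcal E$ is $1$-Lipschitz for $\mathcal W_2$, and*
$$\mathcal E(\nu)\le\mathcal W_2(\nu,\pi_h)\le C\sqrt\kappa\,\mathcal E(\nu),\qquad\mathcal E(\nu\mathsf P)^2\le\frac{\mathcal E(\nu)^2}{1+\alpha h}.$$

**Theorem 3.5** (Main result for Q-LMC and RQ-LMC). *Let Assumptions 3.1 and 3.3 hold, let $Lh\le c\kappa^{-3/4}$, and let $X_0\sim\nu$. For all $n\ge0$,*
$$\mathcal W_2(\mathcal L(X_n),\pi)\le C\kappa^{3/2}\sqrt{\frac dL}\Big[\delta\,(Lh)^{3/2}+(Lh)^{5/2}\log\frac1{Lh}\Big]+C\sqrt\kappa\,e^{-c\alpha nh}\,\mathcal W_2(\nu,\pi).\tag{8}$$
*In particular, RQ-LMC with $p=\lceil\log_2(1/Lh)\rceil$ has $O(\log^2(1/Lh))$ stages, and the bracket is at most $C(Lh)^{5/2}\log(1/Lh)$.*

Both statements are proved in Appendix B. Under the hypotheses of Anonymous (2026, Theorem 3.9), $L$ and $\kappa$ are dimension-free and $\mathcal W_2(\nu,\pi)=O(\sqrt d)$. So (8) has the same form as their bound, with $\sqrt d\,h^{5/2}\log(1/h)$ in place of $dh^{3/2}$.

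**Proposition 3.6** (Mixing time). *Under Assumptions 3.1 and 3.3, RQ-LMC reaches $\sqrt\alpha\,\mathcal W_2\le\epsilon\le1$ with*
$$\tilde O\big(\kappa^{7/4}+\kappa^{7/5}d^{1/5}\epsilon^{-2/5}\big)$$
*gradient evaluations. The hidden factors are polylogarithmic in $d$, $\kappa$, $1/\epsilon$ and $2+\sqrt\alpha\,\mathcal W_2(\nu,\pi)$.*

*Proof.* Take the largest $\eta\le c\kappa^{-3/4}$ with $\kappa\sqrt d\,\eta^{5/2}\log(1/\eta)\le c\epsilon$. By (8), $\tilde O(\kappa/\eta)$ steps suffice. ∎

We turn to (Q2).

**Definition 3.7.** An *$s$-stage scheme* has steps $x\mapsto x^+$ of the form
$$K_i=x+\sqrt h\,\zeta_i-h\sum_{j<i}a_{ij}\nabla U(K_j)\quad(1\le i\le s),\qquad x^+=x+\sqrt h\,\zeta_0-h\sum_{i=1}^sb_i\nabla U(K_i).$$
Given the tableau $(a,b,\Sigma)$, the vector $(\zeta_0,\dots,\zeta_s)$ is centered Gaussian with covariance $\Sigma\otimes I_d$. We require $\Sigma_{00}=2$ and
$$\Sigma_{ii},\quad\sum_j|a_{ij}|,\quad\sum_j|b_j|\ \le\ h^{-1/3}\qquad(1\le i\le s).$$
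The tableau may be random. It is drawn independently at each step, from a law that may depend on $h$ and $d$ but not on $U$.

Let $\mathcal U_d$ be the set of smooth $U$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and $|\nabla U(0)|\le\sqrt d$. Let $\mathcal U_d'\subset\mathcal U_d$ consist of those with a $1$-Lipschitz Hessian. The potentials in $\mathcal U'_d$ satisfy every assumption of Anonymous (2026) with universal constants.

**Theorem 3.8** (Lower bounds). *Let $0<h<1$, $1\le s\le c\log^2(1/h)$ and $d\ge h^{-3}$. For every $s$-stage scheme there is $U\in\mathcal U_d$ such that, for every initial law,*
$$\limsup_{n\to\infty}\mathcal W_2(\mathcal L(X_n),\pi)\ge e^{-C\sqrt s}\sqrt d\,h^{3/2}.$$
*There is also $U\in\mathcal U'_d$ for which this holds with the right side divided by $\log(1/h)$. Both conclusions, with $s=2$, also hold for RT-LMC and RRK-LMC.*

The proof is in Appendix C. Let $\mathcal B(s,h,d)$ be the infimum, over $s$-stage schemes started at $0$, of $\sup_{U\in\mathcal U_d}\limsup_n\mathcal W_2(\mathcal L(X_n),\pi)$.

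**Corollary 3.9** (Optimal number of stages). *For $0<h<1$, $3\le s\le c\log^2(1/h)$ and $d\ge h^{-3}$,*
$$e^{-C\sqrt s}\le\frac{\mathcal B(s,h,d)}{\sqrt d\,h^{3/2}}\le Ce^{-c\sqrt s}.$$
*For fixed $\beta\in(3/2,5/2)$, the least $s$ with $\mathcal B(s,h,d)\le\sqrt d\,h^\beta$ for all $d$ is $\Theta_\beta(\log^2(1/h))$ as $h\to0$. The latter statement also holds with $\mathcal U_d'$ in place of $\mathcal U_d$.*

*Proof.* Take $L=3/2$ and $\alpha=1/2$. The coefficient sums of our schemes are $O(h^{-1/4})$ and their variances $\Sigma_{ii}$ are at most $2$, so they satisfy Definition 3.7 for small $h$. Use Q-LMC if $s<19$. Otherwise use RQ-LMC with the largest $p$ such that $2p(p+1)+7\le s$. Then $\delta\le Ce^{-c\sqrt s}$, and $h\log(1/h)\le Ce^{-\sqrt s}$ in the stated range. Theorems 3.5 and 3.8 give the first claim.

For the second, sufficiency is Theorem 3.5. For necessity, either $s>c\log^2(1/h)$ or Theorem 3.8 forces $e^{-C\sqrt s}\le h^{\beta-3/2}\log(1/h)$. ∎

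We do not know whether $O(\log^2(1/h))$ stages suffice for orders above $5/2$.

## 4 A Gaussian example

We report no simulations, but the corrections can be checked by hand. For $U=|x|^2/2$ we have $g(z)=hz-h^{3/2}y$. The law $\mu_y$ has mean $h^{3/2}y/(1+h)$ and variance $1/(1+h)$ per coordinate. The mean of $\hat z$ is $h^{3/2}(1-h)y$.

Put $v=\sum_jw_j\sqrt{1-\rho_j^2}$, so that $\int_0^1\chi=v^2-\frac14$. The variance of $G-F(G)$ is $1-h+(\frac14+v^2)h^2$. Up to $O(h^{5/2})$, subtracting $R$ adds $\frac12h^2$ and subtracting $S$ adds $(\frac14-v^2)h^2$. The total is $1-h+h^2+O(h^{5/2})$, as required.

## A Proofs of finite-time error bounds

We use four standard facts.

**(F1)** If $\mu$ satisfies a log-Sobolev inequality with constant $\beta$, for instance if it is $\beta$-strongly log-concave, then $\mathcal W_2^2(\nu,\mu)\le2\mathrm{KL}(\nu\|\mu)/\beta\le\mathrm{FI}(\nu\|\mu)/\beta^2$ (Otto & Villani, 2000).

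**(F2)** Let $\theta\mapsto Z^\theta$ be continuous in $L^2$, and suppose $\partial_\theta\mathbb E\phi(Z^\theta)=\mathbb E\langle\nabla\phi(Z^\theta),e^\theta\rangle$ for $\phi\in C_c^\infty$. Then the $\mathcal W_2$-distance between the endpoint laws is at most $\int\|\mathbb E[e^\theta\mid Z^\theta]\|_2\,\mathrm d\theta$ (Ambrosio et al., 2008, Theorem 8.3.1).

**(F3)** Let $f\in L^2(\gamma)$ be tensor-valued, with Hermite components $f_j$ only in degrees $j\ge k\ge1$. Then $\mathsf Kf:=\sum_j\nabla f_j/j$ has components only in degrees at least $k-1$, and $\|\mathsf Kf\|_2\le\|f\|_2$. Moreover $\mathbb E\langle u,f\rangle=\mathbb E\langle\nabla u,\mathsf Kf\rangle$ for Lipschitz $u$ (Nourdin & Peccati, 2012).

**(F4)** By Cauchy–Schwarz, $|\operatorname{Cov}(A,B)|\le\|A\|_2\|\operatorname{Cov}B\|^{1/2}$. If $B$ is an $\ell$-Lipschitz function of a standard Gaussian, the Poincaré inequality gives $\|\operatorname{Cov}B\|\le\ell^2$.

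In Appendices A and B we replace $U$ by $U(\sqrt h\,\cdot)$. Thus $h=1$, $\|\nabla^2U\|\le\eta$, and distances are divided by $\sqrt h$. Put
$$D=D(y):=\sqrt d+|\nabla U(y)|.$$
The function $g$ is $C^1$ in $(y,z)$, $\eta$-Lipschitz in $z$ and $3\eta$-Lipschitz in $y$. It satisfies $|g(z)|\le\eta(|z|+D)$.

Write the randomness of one draw as $\omega=(G,\mathbf H,\boldsymbol\tau)$. Here $\mathbf H$ collects the remaining Gaussians, of total dimension $O(d)$, and $\boldsymbol\tau$ collects the uniform variables. Call $z(y,\omega)$ *regular* if, for each $\boldsymbol\tau$, the difference $z-G$ is $C^1$ and $C\eta$-Lipschitz in $(y,G,\mathbf H)$, and
$$|z-G|\le C\eta(|G|+|\mathbf H|+D).$$

Both $\tilde z:=G-F(G)$ and $\hat z$ are regular. For the term $S$, note that $\Delta$ is $C\eta^{3/4}$-Lipschitz when $\sigma\ge\eta^{1/4}$. Also $|R|\le\eta|F(G')|$, $|\Delta|\le2\eta|G|$, and $S$ is odd in $G$. Hence
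$$\|R\|_2+\|S\|_2\le C\eta^2D,\qquad\mathbb E[S\mid\tau]=0.\tag{9}$$
For Q-LMC we set $R=S=0$.

### A.1 One step

The first lemma uses the heat-flow transport of Kim & Milman (2012).

**Lemma A.1.** *There is a regular $T=T(y,G)$ with law $\mu_y$ such that*
$$\Big\|T-G+\int_0^1P_\rho g(G)\,\mathrm d\rho\Big\|_2\le C\eta^2D.$$

*Proof.* Let $p_\rho=\gamma P_\rho e^{-V}/\gamma(e^{-V})$ and $v_\rho=P_\rho(ge^{-V})/P_\rho e^{-V}$. Then $p_0=\gamma$ and $p_1=\mu_y$. The identity $\gamma\,\partial_\rho P_\rho f=-\operatorname{div}(\gamma P_\rho\nabla f)$ gives $\partial_\rho p_\rho=\operatorname{div}(p_\rho v_\rho)$.

The vector $v_\rho(z)$ is the mean of $g(\rho z+\sqrt{1-\rho^2}\,u)$ under
$$\lambda_{y,z}(\mathrm du)\propto e^{-V(\rho z+\sqrt{1-\rho^2}u)}\gamma(\mathrm du).$$
This measure is $\frac12$-strongly log-concave, so (F1) yields
$$\mathcal W_2(\lambda_{y,z},\lambda_{y',z'})\le C\eta(|y-y'|+|z-z'|),\qquad\mathcal W_2(\lambda_{y,z},\gamma)\le C\eta(|z|+D).$$
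Therefore $v_\rho$ is $C\eta$-Lipschitz in $(y,z)$, and
$$|v_\rho(z)-P_\rho g(z)|\le C\eta^2(|z|+D),\qquad|v_\rho(z)|\le C\eta(|z|+D).$$
Differentiation under the integral shows that $v_\rho$ is $C^1$ in $(y,z)$.

Solve $\dot z_\rho=-v_\rho(z_\rho)$ with $z_0=G$, and put $T=z_1$. Uniqueness for the continuity equation with a Lipschitz field gives $T\sim\mu_y$. Gronwall's inequality gives regularity and $|z_\rho-G|\le C\eta(|G|+D)$. Replacing $v_\rho(z_\rho)$ by $v_\rho(G)$ and then by $P_\rho g(G)$ proves the estimate. ∎

Centered noise affects a nearly Gaussian law only at second order. Estimates of this kind appear in Chen et al. (2026a, Lemma 4.11), who build on work of Pedrotti and Whalley. We prove the form we need by an entropy argument.

**Lemma A.2.** *Let $z$ be regular. For each $\boldsymbol\tau$, let $\Xi(x,\mathbf H)$ be $C\eta$-Lipschitz with $\mathbb E_{\mathbf H}\Xi(x,\mathbf H)=0$ for all $x$. Then*
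$$\|\mathbb E[\Xi(G,\mathbf H)\mid z,\boldsymbol\tau]\|_2\le C\eta^2D.$$

*Proof.* Fix $\boldsymbol\tau$ and put $\Phi=z-G$. Replacing $\Xi(G,\mathbf H)$ by $\Xi(z,\mathbf H)$ costs at most $C\eta\|\Phi\|_2\le C\eta^2D$. By centering,
$$|\mathbb E[\Xi(z,\mathbf H)\mid z]|\le C\eta\,\mathcal W_2(\mathcal L(\mathbf H\mid z),\gamma).$$
By (F1), the mean square of this distance is at most twice the mutual information of $\mathbf H$ and $z$. That information is at most $\mathbb E\,\mathrm{KL}(\mathcal L(z\mid\mathbf H)\|\gamma)$.

For fixed $\mathbf H$, the map $G\mapsto z$ is a diffeomorphism. A change of variables and Gaussian integration by parts give
$$\mathbb E\,\mathrm{KL}(\mathcal L(z\mid\mathbf H)\|\gamma)=\mathbb E\big[\tfrac12|\Phi|^2+\operatorname{tr}\nabla_G\Phi-\log\det(I+\nabla_G\Phi)\big]\le C\eta^2D^2.$$
The last step uses $|\operatorname{tr}M-\log\det(I+M)|\le d\|M\|^2$ for $\|M\|\le\frac12$. ∎

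Both quadrature rules have positive weights and are exact up to degree $3$. They satisfy
$$\sup_{k\ge0}\Big|\sum_jw_j\rho_j^k-\frac1{k+1}\Big|\le\delta.\tag{10}$$
This is trivial for $\delta=1$. For the graded rule, take one of the first $p$ intervals. The concentric complex disc of three times its radius lies in the unit disc. By Cauchy's estimates, $\rho^k$ is within $\frac32 9^{-p}$ of its Taylor polynomial of degree $2p-1$ on the interval. These intervals thus contribute at most $3\cdot9^{-p}$ in total, and the last interval contributes at most $2^{-p}$.

By Lemma A.1 and (9),
$$\hat z-T=q(G)+\Xi+r,\qquad\|r\|_2\le C\eta^2D,\tag{11}$$
where
$$q:=\int_0^1P_\rho g\,\mathrm d\rho-\sum_jw_jP_{\rho_j}g,\qquad\Xi:=\mathbb E[F(G)\mid G]-F(G).$$
The function $q$ has Hermite components only in degrees at least $4$, and (10) gives $\|q\|_2\le C\delta\eta D$. The same decomposition holds for $\tilde z$. Apply (F2) and Lemma A.2 along the segments from $T$ to $\hat z$ and from $T$ to $\tilde z$, whose points are regular. This gives
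$$\mathcal W_2(\mathcal L(\hat z),\mu_y)+\mathcal W_2(\mathcal L(\tilde z),\mu_y)\le C(\delta\eta+\eta^2)D.\tag{12}$$

**Lemma A.3.** *For RQ-LMC,*
$$|\mathbb E\hat z-\mathbb ET|\le C(\delta\eta^2+\eta^3)D,\qquad|\operatorname{Cov}\hat z-\operatorname{Cov}T|\le C(\delta\eta^2+\eta^{5/2})D.$$

*Proof.* Put $\varepsilon=(\delta\eta^2+\eta^3)D$. Matrix errors are measured in the norm $|\cdot|$. For $Z\sim\mu_y$, integration by parts gives
$$\mathbb EZ=-\mathbb Eg(Z),\qquad\operatorname{Cov}Z=I-\operatorname{Cov}(g(Z),Z).$$
Since $\mathbb EF(G)=\mathbb Eg(G)$, we have $\mathbb E\hat z=-\mathbb Eg(\tilde z)$. The first claim now follows from (12).

*The exact covariance.* Let $\mathcal C(r)$ be the covariance of the values of $g$ at two standard Gaussians with correlation $r\in[0,1]$. It is a symmetric matrix, and $\mathcal C(0)=0$. Couple $Z$ optimally with $\tilde z$. By (F4) and (12),
$$\operatorname{Cov}(g(Z),Z)-\operatorname{Cov}(g(\tilde z),\tilde z)=\operatorname{Cov}(g(Z)-g(\tilde z),Z)+\operatorname{Cov}(g(\tilde z),Z-\tilde z)=O(\varepsilon).$$
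The pair $(g(\tilde z),\tilde z)$ has the law of $(g(G')+R,\;G'-F(G'))$. Also $\operatorname{Cov}(R,F(G'))=O(\eta^3D)$ by (F4) and (9). Hence
$$\operatorname{Cov}T=I-\mathbb E\nabla g(G)-\operatorname{sym}\operatorname{Cov}(R,G')+\sum_iw_i\mathcal C(\rho_i)+O(\varepsilon).\tag{13}$$

*The numerical covariance.* Since $\sum_jw_j\rho_j=\frac12$,
$$\operatorname{Cov}\tilde z=I-\mathbb E\nabla g(G)+\sum_{i,j}w_iw_j\mathcal C(\rho_{ij}).$$
Next, $\operatorname{Cov}(R,G)=\frac12\operatorname{Cov}(R,G')$, because $\mathbb E[G\mid G',H]=G'/2$. Finally, (9) and (F4), applied given $\tau$, show that $\operatorname{Cov}(R+S,\,2F(G)+R+S)=O(\eta^3D)$. Expanding $\operatorname{Cov}(\tilde z-R-S)$ and subtracting (13) leaves
$$\operatorname{Cov}\hat z-\operatorname{Cov}T=\int_0^1\chi(r)\,\mathcal C'(r)\,\mathrm dr-2\operatorname{sym}\operatorname{Cov}(S,G)+O(\varepsilon).\tag{14}$$

*The term $S$.* Gaussian interpolation and the symmetry of $\nabla g$ give
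$$\mathcal C'(\tau)=\mathbb E[\nabla g(A)\nabla g(B_\pm)\mid\tau],\qquad|\mathcal C'|\le\eta^2\sqrt d.$$
We have $\operatorname{Cov}(S,G)=\mathbb E\nabla_GS$. The $G$-derivative of the bracket in (6) is
$$[\nabla g(A+\Delta)+\nabla g(A-\Delta)]\,[\nabla g(B_+)+\nabla g(B_-)].$$
Only $A$ depends on $H_2$. Integration by parts in $H_2$ and (F4) give
$$\big|\mathbb E_{H_2}[\nabla g(A\pm\Delta)-\nabla g(A)]\big|\le\eta|\Delta|/\sigma\le2\eta^2|G|/\sigma.$$
Given $\tau$, the derivative therefore has mean $4\mathcal C'(\tau)+O(\eta^3\sqrt d/\sigma)$. Since $\mathbb E\sigma^{-1}=2$ and $\mathbb P(\sigma<\eta^{1/4})=\eta^{1/2}$,
$$\operatorname{Cov}(S,G)=\tfrac12\int_0^1\chi\,\mathcal C'\,\mathrm dr+O(\eta^{5/2}\sqrt d).$$
Substituting into (14) finishes the proof. ∎

We now join the exact and numerical draws by a path along which the covariance barely moves. Let $\Theta$ be an independent copy of $\hat z-T-\mathbb E(\hat z-T)$, and include its randomness in $(\mathbf H,\boldsymbol\tau)$. For $\theta\in[0,\pi/2]$, put
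$$z^\theta:=\cos^2\theta\;T+\sin^2\theta\;\hat z+\sin\theta\cos\theta\;\Theta,\qquad e:=\partial_\theta z^\theta.$$
Each $z^\theta$ is regular, and expanding the covariance gives
$$\operatorname{Cov}z^\theta=\cos^2\theta\operatorname{Cov}T+\sin^2\theta\operatorname{Cov}\hat z.\tag{15}$$

**Lemma A.4.** *Fix $\theta$ and write $z=z^\theta$. There are a vector $M_0(y)$, a matrix $M_1(y,\omega)$ and a $3$-tensor $M_2(y,\omega)$ such that*
$$\mathbb E\langle\nabla\varphi(z),e\rangle=\sum_{j=0}^2\mathbb E\langle\nabla^{j+1}\varphi(z),M_j\rangle\tag{16}$$
*for all smooth $\varphi$ with bounded second and third derivatives. They satisfy*
$$|M_0|\le C(\delta\eta^2+\eta^3)D,\qquad|\mathbb EM_1|\le C(\delta\eta^2+\eta^{5/2})D,$$
$$\|M_1\|_2+|\mathbb EM_2|\le C\eta^2D,\qquad\|M_2\|_2\le C\delta\eta D.$$

*Proof.* By (11), $e=\sin2\theta\,(q+r)+\Xi^\theta$, where $\Xi^\theta=\sin2\theta\;\Xi+\cos2\theta\;\Theta$. By (9), $\Theta$ is centered given $\boldsymbol\tau$, so Lemma A.2 applies to $\Xi^\theta$. On the left of (16) we may thus replace $e$ by $\sin2\theta\;q+e'$, where
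$$e':=\sin2\theta\;r+\mathbb E[\Xi^\theta\mid z,\boldsymbol\tau],\qquad\|e'\|_2\le C\eta^2D.$$
Put $M_0:=\mathbb Ee=\sin2\theta\;\mathbb E(\hat z-T)$. Again by (9), $\mathbb E[e'\mid\boldsymbol\tau]=M_0$.

Apply (F3) to $e'-M_0$ in the variables $(G,\mathbf H)$, with $\boldsymbol\tau$ fixed. Apply it also to $q$ and then to $\mathsf Kq$, in the variable $G$. This gives (16) with
$$M_1=\operatorname{sym}\Big[\mathsf K(e'-M_0)\,(\nabla_{(G,\mathbf H)}z)^T+\sin2\theta\;\mathsf Kq\,(\nabla_Gz-I)^T\Big],\qquad M_2=\sin2\theta\;\mathsf K^2q\,(\nabla_Gz)^T,$$
where the products contract the last index. Regularity and (F3) bound $\|M_1\|_2$ and $\|M_2\|_2$. Since $\mathbb E\,\mathsf K^2q=0$, we also have $|\mathbb EM_2|\le C\eta\|q\|_2$.

For Q-LMC, $\delta=1$, and the remaining bounds follow from $|M_0|\le\|e'\|_2$ and $|\mathbb EM_1|\le\|M_1\|_2$. For RQ-LMC, test (16) with quadratic forms in $x-\mathbb Ez$. Together with (15), this shows
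$$2\,\mathbb EM_1=\partial_\theta\operatorname{Cov}z^\theta=\sin2\theta\,(\operatorname{Cov}\hat z-\operatorname{Cov}T).$$
Lemma A.3 now bounds both $M_0$ and $\mathbb EM_1$. ∎

### A.2 Many steps

Fix $\theta$ and $N\le1/\eta$. After shifting the index of $\xi$, consider the chain
$$Y_{n+1}=Y_n-\nabla U(Y_n)+z^\theta(Y_n,\omega_n)+\xi_n,\qquad Y_0\sim\nu.$$
Its kernel is $\mathsf P$ at $\theta=0$ and $\hat{\mathsf P}$ at $\theta=\pi/2$. Let $\mathcal F_n$ be generated by $Y_0$ and the randomness of the first $n$ steps.

Put $J_n=\partial Y_{n+1}/\partial Y_n$ and $J_{n,k}=J_{k-1}\cdots J_n$, with $J_{k,k}=I$. Regularity gives $\|J_n-I\|\le C\eta$, so $\|J_{n,k}\|\le C$ for $k\le N$. The function $D$ is $\eta$-Lipschitz and $\|Y_{n+1}-Y_n\|_2\le C\|D(Y_n)\|_2$. Therefore
$$\max_{n\le N}\|D(Y_n)\|_2\le C\|D\|_{L^2(\nu)}.\tag{17}$$

Call a square-integrable tensor-valued sequence $f=(f_n)_{n<N}$ *local* if $f_n$ is a function of $(Y_n,\omega_n,\xi_n)$. Define $\bar f_n=\mathbb E[f_n\mid Y_n]$, $\|f\|_*=\max_n\|f_n\|_2$, and
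$$[f]_\ell:=\max_{\substack{0\le a<b\le N\\ b-a\le\ell}}\Big\|\mathbb E\Big[\sum_{n=a}^{b-1}f_n\Bigm|Y_b\Big]\Big\|_2.$$
We say that $f$ is the *divergence* of a local sequence $K$ if $\mathbb E_{\xi_n}\langle u(\xi_n),f_n\rangle=\mathbb E_{\xi_n}\langle\nabla u(\xi_n),K_n\rangle$ for all $n$ and all Lipschitz $u$.

**Lemma A.5.** *Let $f$ be local.*

*(a) $[f]_\ell\le\ell\|\bar f\|_*+\sqrt\ell\,\|f\|_*$.*

*(b) For $a<b\le k\le N$, with the Jacobians acting on the last index,*
$$\Big\|\mathbb E\Big[\sum_{n=a}^{b-1}J_{n+1,k}f_n\Bigm|Y_k\Big]\Big\|_2\le C[f]_{b-a}.$$

*(c) If $f$ is the divergence of $K$, then $[f]_\ell\le\|f\|_*+C\sum_{j\ge0:\,2^j<\ell}2^{-j/2}[K]_{2^j}$.*

*Proof.* Part (a) holds because the $f_n-\bar f_n$ are martingale differences.

For (b), let $s_n=\sum_{a\le i<\min(n,b)}f_i$. Summation by parts rewrites the sum as
$$s_k+\sum_{n=a}^{k-1}J_{n+1,k}(J_n-I)s_n.$$
The matrix in the $n$-th term and the vector $Y_k$ depend on the past only through $Y_n$. Under $\mathbb E[\,\cdot\mid Y_k]$ we may therefore replace $s_n$ by $\mathbb E[s_n\mid Y_n]$. This has $L^2$-norm at most $[f]_{b-a}$, by definition if $n\le b$ and by the Markov property if $n>b$. The total is at most $(1+C\eta N)[f]_{b-a}$.

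For (c), fix $a<b$ with $b-a\le\ell$. Take a tensor-valued $u\in C_c^\infty$ with $\|u(Y_b)\|_2\le1$, and put $u_n(y)=\mathbb E[u(Y_b)\mid Y_n=y]$. Integration by parts in $\xi_n$ gives
$$\nabla u_n(Y_n)=\mathbb E[\nabla u_{n+1}(Y_{n+1})J_n\mid\mathcal F_n]=\mathbb E\big[\big((u_{n+1}(Y_{n+1})-u_n(Y_n))\otimes\xi_n\big)J_n\mid\mathcal F_n\big].\tag{18}$$
The matrix $J_n$ does not depend on $\xi_n$. So (F4), applied in $\xi_n$, bounds $\|\nabla u_n(Y_n)\|_2$ by $2\|u_{n+1}(Y_{n+1})-u_n(Y_n)\|_2$. These martingale increments are orthogonal, whence
$$\sum_{n<b}\|\nabla u_n(Y_n)\|_2^2\le4.$$

Let $I_j=\{n\ge a:2^j<b-n\le2^{j+1}\}$. If $I_j$ is nonempty, choose $k\in\{b-2^j,\dots,b-1\}$ with $\|\nabla u_k(Y_k)\|_2\le2^{1-j/2}$. Every $n\in I_j$ has $n+1\le k$. The divergence property and the first equality in (18), iterated, give
$$\sum_{n\in I_j}\mathbb E\langle u(Y_b),f_n\rangle=\sum_{n\in I_j}\mathbb E\langle\nabla u_{n+1}(Y_{n+1}),K_n\rangle=\mathbb E\Big\langle\nabla u_k(Y_k),\sum_{n\in I_j}J_{n+1,k}K_n\Big\rangle.$$
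By (b), this is at most $C2^{-j/2}[K]_{2^j}$. The remaining index $n=b-1$ contributes at most $\|f\|_*$. Sum over $j$ and take the supremum over $u$. ∎

*Proof of Proposition 3.2.* For $\phi\in C_c^\infty$, put $\phi_n(y)=\mathbb E[\phi(Y_N)\mid Y_n=y]$. The chain rule gives
$$\partial_\theta\mathbb E\phi(Y_N)=\sum_{n<N}\mathbb E\langle\nabla\phi_{n+1}(Y_{n+1}),e(Y_n,\omega_n)\rangle.$$
Given $Y_n=y$, apply (16) to $\varphi(z)=\mathbb E\phi_{n+1}(\bar y+z+\xi)$ and integrate by parts in $\xi$. This replaces $e(Y_n,\omega_n)$ by
$$f_n:=M_0+M_1\xi_n+M_2(\xi_n\xi_n^T-I),$$
with the $M_j$ evaluated at $(Y_n,\omega_n)$. Thus
$$\partial_\theta\mathbb E\phi(Y_N)=\mathbb E\Big\langle\nabla\phi(Y_N),\sum_{n<N}J_{n+1,N}f_n\Big\rangle.$$
By (F2) and Lemma A.5(b), it suffices to bound $[f]_N$ uniformly in $\theta$.

For $j=1,2$, the sequence $M_j\xi$ is the divergence of $M_j$. Parts (a) and (c) give
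$$[M_j\xi]_\ell\le C\big(\sqrt\ell\,\|\bar M_j\|_*+\log(2\ell)\,\|M_j\|_*\big).$$
The sequence $M_2(\xi\xi^T-I)$ is the divergence of $M_2\xi$. A second application of (c) gives
$$[M_2(\xi\xi^T-I)]_N\le C\big(\log(2N)\,\|\bar M_2\|_*+\|M_2\|_*\big).$$
Consequently
$$[f]_N\le C\Big(N\|M_0\|_*+\sqrt N\,\|\bar M_1\|_*+\log(2N)\big(\|M_1\|_*+\|\bar M_2\|_*\big)+\|M_2\|_*\Big).$$
By Lemma A.4, (17) and $N\le1/\eta$, this is at most $C\varrho\|D\|_{L^2(\nu)}$. Undoing the scaling proves the proposition. ∎

## B Proof of the uniform-in-time error bound

We keep the normalization $h=1$, in which $\alpha=\eta/\kappa$. The Lyapunov function and the shifted coupling follow the approach of Altschuler & Chewi (2024).

We also use the backward-step estimate from the proof of Theorem 3 in Chen et al. (2022). Under Assumption 3.3, if $Y'\sim\mu$ and $X'$ is the exact conditional draw of the proximal sampler given $Y'$, then
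$$\mathrm{KL}(\mathcal L(X')\|\pi)\le\mathrm{KL}(\mu\|\pi_1)/(1+\alpha).\tag{19}$$

*Proof of Proposition 3.4.* The triangle inequality gives the Lipschitz property. The choice $\mu=\pi_1$ gives $\mathcal E(\nu)\le\mathcal W_2(\nu,\pi_1)$. The convolution $\pi_1$ has log-Sobolev constant at least $\alpha/(1+\alpha)$. Hence (F1) gives $\mathcal W_2(\nu,\pi_1)\le\mathcal W_2(\nu,\mu)+2\sqrt{\mathrm{KL}(\mu\|\pi_1)/\alpha}$, which implies the other comparison.

Fix $\mu$. Couple $Y\sim\nu$ and $Y'\sim\mu$ optimally, with $w=\|Y-Y'\|_2$. Let $X,X'$ be their images under $y\mapsto\bar y+T(y,G)$, with a common independent $G$. By Lemma A.1, $\|X-X'\|_2\le(1+C_0\eta)w$ for a universal $C_0$. Put $a=C_0+1$ and
$$\mu^+=\mathcal L\big(X'+a\eta(X-X')+\xi\big).$$
Then $\mathcal W_2(\nu\mathsf P,\mu^+)\le(1-a\eta)(1+C_0\eta)w\le(1-\eta)w$. Data processing, the chain rule given $X'$, convexity of $\mathrm{KL}$ and (19) give
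$$\mathrm{KL}(\mu^+\|\pi_1)\le\mathrm{KL}(\mathcal L(X')\|\pi)+\tfrac12a^2\eta^2\|X-X'\|_2^2\le\frac{\mathrm{KL}(\mu\|\pi_1)}{1+\alpha}+2a^2\eta^2w^2.$$
Use $\mu^+$ in the infimum defining $\mathcal E(\nu\mathsf P)^2$. The coefficient of $w^2$ is $(1-\eta)^2+\eta/2\le1-\eta\le1/(1+\alpha)$. Taking the infimum over $\mu$ proves the contraction. ∎

*Proof of Theorem 3.5.* For the chain (3), let $\mathcal E_n=\mathcal E(\mathcal L(Y_n))$. Since $\pi(|\nabla U|^2)=\pi(\operatorname{tr}\nabla^2U)\le\eta d$ and $\mathcal W_2(\pi,\pi_1)\le\sqrt d$,
$$\|D(Y_n)\|_2\le C\sqrt d+C\eta\sqrt\kappa\,\mathcal E_n.$$
For $k\le N:=\lfloor1/\eta\rfloor$, Propositions 3.2 and 3.4 give
$$\mathcal E_{n+k}\le\big((1+\alpha)^{-k/2}+C\varrho\eta\sqrt\kappa\big)\mathcal E_n+C\varrho\sqrt d.$$
We have $\varrho\le2\eta$ and $\eta^2\sqrt\kappa\le c^2/\kappa$. If the stepsize constant $c$ is small enough, the coefficient is at most $1-c'/\kappa$ for $k=N$, with $c'>0$ universal, and at most $2$ for $k<N$. Iterating, and using $\mathcal E_0\le\mathcal W_2(\nu,\pi)$, we get
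$$\mathcal E_n\le Ce^{-c\alpha n}\mathcal W_2(\nu,\pi)+C\kappa\varrho\sqrt d.$$
The exact conditional draw is $2$-Lipschitz in $y$ and sends $\pi_1$ to $\pi$. So (12) gives
$$\mathcal W_2(\mathcal L(X_{n+1}),\pi)\le2\mathcal W_2(\mathcal L(Y_n),\pi_1)+C\varrho\|D(Y_n)\|_2\le C\sqrt\kappa\,\mathcal E_n+C\varrho\sqrt d.$$
Undoing the scaling yields (8). The case $n=0$ is trivial. ∎

## C Proof of the lower bounds

Chen et al. (2026b) use oscillatory product targets to bound the bias of Heun's method from below. Here the frequency is chosen against an arbitrary tableau. To keep the Hessian Lipschitz, the oscillation is spread over many coordinates. We return to the original units, and notation is local to this appendix.

Root-exponential rates for approximating $1/t$ by exponential sums are classical (Braess & Hackbusch, 2005). We need the following finite version.

**Lemma C.1.** *Let $t_j=t_0e^{j/\sqrt s}$ for $0\le j\le s$, with $t_0>0$, and let $\mathcal T=\{t_i+t_j\}$. For all real $b_l,c_l$,*
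$$\max_{t\in\mathcal T}\Big|1-t\sum_{l=1}^sb_le^{-c_lt}\Big|\ge e^{-11\sqrt s}.$$

*Proof.* Consider the $(s+1)\times(s+1)$ matrix with entries
$$\frac{2\sqrt{t_it_j}}{t_i+t_j}=\operatorname{sech}\frac{i-j}{2\sqrt s}=\sqrt s\int_{\mathbb R}e^{\mathrm i(i-j)x}\operatorname{sech}(\pi\sqrt s\,x)\,\mathrm dx.$$
Restricting the integral to $[-\pi,\pi]$ shows that its eigenvalues are at least $e^{-\pi^2\sqrt s}$. The matrix with entries $2\sqrt{t_it_j}\sum_lb_le^{-c_l(t_i+t_j)}$ has rank at most $s$. So some entry of the difference has modulus at least $e^{-\pi^2\sqrt s}/(s+1)$. Conclude with $2\sqrt{t_it_j}\le t_i+t_j$ and $s+1\le e^{\sqrt s}$. ∎

*Proof of Theorem 3.8.* Take $t_0=C_2\sqrt s$ with $C_2$ large and universal. For $t\in\mathcal T$, put $\omega=\sqrt{t/h}$. If the constant $c$ in the theorem is small, then $h$ is small and $1\le t\le e^{C\sqrt s}\le h^{-1/2}$. Let $k=1$ for $\mathcal U_d$, and $k=\lceil\omega^2\rceil$ for $\mathcal U'_d$. Put $\Lambda=\log(2k)$ and $\ell=\sqrt k/\omega\le\sqrt2$.

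**Step 1: a random potential on $\mathbb R^k$.** With independent uniform phases $\vartheta_n$, let
$$f(x)=2^{(1-k)/2}\sum_{n\in\{\pm1\}^k}\cos(\langle n,x\rangle+\vartheta_n).$$
Fix $x$, a unit vector $v$ and $0\le j\le3$. Hoeffding's and Khintchine's inequalities give $\mathbb P(|\partial_v^jf(x)|>u)\le2e^{-cu^2}$.

By Bernstein's inequality, $\partial_v^jf$ has Lipschitz constant at most $\sqrt k\sup|\partial_v^jf|$. Up to a factor $2$, its supremum is therefore attained on a $1/(2\sqrt k)$-net of the torus, of size at most $(7k)^k$. The norm of a symmetric tensor is attained on the diagonal. So, up to another factor $2$, we may restrict $v$ to a $\frac16$-net of size at most $13^k$.

A union bound shows that, for a universal $C_1\ge3$, the event
$$\mathcal G=\Big\{\max_{0\le j\le3}\sup_x\|\nabla^jf(x)\|\le C_1\sqrt{k\Lambda}\Big\}$$
has probability at least $1-e^{-k}$. For $k=1$ it holds surely. In both cases $\mathbb P(\mathcal G^c)\le e^{-\omega^2}$. Define
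$$\psi(x)=\sigma f(x/\ell)\mathbf 1_{\mathcal G},\qquad\sigma=\frac{\sqrt k}{2C_1\sqrt\Lambda\,\omega^2}\le C\sqrt h.$$
Then $\psi$ and $-\psi$ have the same law, and
$$\|\nabla^j\psi\|\le\tfrac12\ell^{2-j}\quad(0\le j\le3),\qquad\|\psi(x)\|_4+\omega^{-1}\|\nabla\psi(x)\|_4\le C\sigma.\tag{20}$$
All frequencies of $\psi$ have length $\omega$. Hence, if $(x,x')$ is independent of $\psi$ and $x-x'\sim N(0,2rhI)$, then
$$\mathbb E\psi(x)\psi(x')=\sigma^2(e^{-rt}+O(h)),\qquad\mathbb E\langle\nabla\psi(x),\nabla\psi(x')\rangle=\sigma^2\omega^2(e^{-rt}+O(h)).\tag{21}$$
The errors come from $\mathcal G^c$, by Hölder's inequality.

**Step 2: the defect of one step.** Let $\pi^{(k)}\propto e^{-\psi}\gamma$ on $\mathbb R^k$. Let $X\sim\gamma$, and let $X^+$ be one step from $X$ for the potential $|x|^2/2+\psi(x)$. Fix the tableau. When the scheme starts from $\pi^{(k)}$, one step changes the mean of $\psi$ by
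$$\mathcal D=\mathbb E\big[W\,(\psi(X^+)-\psi(X))\mid\psi\big],\qquad W:=e^{-\psi(X)}/\gamma(e^{-\psi}).$$
We have $|\psi|\le1$ and $\gamma(\psi)=e^{-\omega^2/2}\psi(0)$. With (20), this gives
$$W\le C,\qquad\|W-1+\psi(X)\|_2\le C\sigma\sqrt h.\tag{22}$$

Let $\bar K_i,\bar X^+$ be the stages and output for $\psi=0$, with the same noise. They are jointly centered Gaussian. Write the per-coordinate variances of $\bar X^+-X$ and $\bar X^+-\bar K_i$ as $2c_0h$ and $2c_ih$. These numbers do not depend on $t$ or $k$. The coefficient bounds show that $\bar X^+-X-\sqrt h\,\zeta_0$ has standard deviation $O(h^{2/3})$ per coordinate. Thus $c_0=1+O(h^{1/6})\ge\frac12$.

The same bounds and (20) give $|K_i-\bar K_i|\le Ch^{2/3}\ell$ and
$$X^+=\bar X^+-h\sum_ib_i\nabla\psi(\bar K_i)+O(h^{4/3}\ell).$$
By Taylor's formula,
$$\psi(X^+)=\psi(\bar X^+)-h\sum_ib_i\langle\nabla\psi(\bar X^+),\nabla\psi(\bar K_i)\rangle+O(h^{4/3}\ell^2).$$
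The remainder is $O(\sigma^2t\Lambda h^{1/3})$. Multiply by $W$ and average over $\psi$ too. In the gradient terms, replacing $W$ by $1$ costs $O(h^{2/3}\sigma^3\omega^2)=O(\sigma^2th^{1/6})$. Now (21), (22) and $\mathbb E\psi=0$ yield
$$\sigma^{-2}\,\mathbb E_\psi\mathcal D=1-t\sum_{i=1}^sb_ie^{-c_it}+O\big(t^2e^{-t/2}+th^{1/6}\big),\tag{23}$$
where the term $-e^{-c_0t}$ has been absorbed into the error.

*RT-LMC and RRK-LMC also satisfy (23).* By equations (6) and (7) of Anonymous (2026), they add to a two-stage scheme the term
$$-\sqrt2\,\nabla^2U(x)\Gamma\qquad\text{or}\qquad-\sqrt2\,[\nabla U(x+\Gamma)-\nabla U(x)].$$
Given the tableau, $\Gamma$ is isotropic and jointly Gaussian with the other noise. Its variance per coordinate is at most $h^3/3$.

Include the part $-\sqrt2\,\Gamma$, which comes from $|x|^2/2$, in $\bar X^+$. The part $E$ that comes from $\psi$ has $\|E\|_4\le C\sigma\omega^2h^{3/2}$, with or without the factor $\mathbf 1_{\mathcal G}$. Up to $O(\sigma^2th^{1/6})$, it changes $\mathbb E_\psi\mathcal D$ by $\mathbb E\langle\nabla\psi(\bar X^+),E\rangle$, computed without $\mathbf 1_{\mathcal G}$. This equals
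$$-\sqrt2\,\sigma^2\omega^2\varphi'(0)\qquad\text{or}\qquad-\sqrt2\,\sigma^2\omega^2(\varphi(1)-\varphi(0)),$$
where $\varphi(\lambda)=e^{-\omega^2v(\lambda)/2}$ and $v(\lambda)$ is the per-coordinate variance of $\bar X^+-X-\lambda\Gamma$. On $[0,1]$ we have $v\ge h$ and $|v'|\le Ch^2$. The contribution is thus $O(\sigma^2t^2e^{-t/2})$, as claimed.

**Step 3: choice of the frequency.** Choose $C_2$ large and then $c$ small, so that the error in (23) is at most $\frac12e^{-11\sqrt s}$ on $\mathcal T$. By Lemma C.1, every tableau has some $t\in\mathcal T$ with $\sigma^{-2}\mathbb E_\psi|\mathcal D|\ge\frac12e^{-11\sqrt s}$. Since $|\mathcal T|\le e^{2\sqrt s}$, there is a single $t$ for which
$$\mathbb E_\psi\mathbb E_{\rm tab}|\mathcal D|\ge\sigma^2e^{-14\sqrt s}.\tag{24}$$
Fix this $t$.

**Step 4: many blocks.** We have $k\le d$. Let $m=\lfloor d/k\rfloor$, let $x^{(1)},\dots,x^{(m)}$ be disjoint blocks of $k$ coordinates, and set
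$$U(x)=\tfrac12|x|^2+\sum_{j=1}^m\psi(x^{(j)}).$$
By (20), $U\in\mathcal U_d$. If $k\ge\omega^2$, then $\ell\ge1$ and $U\in\mathcal U_d'$.

Let $\mathsf Q$ be the kernel of the scheme, and put $\phi(x)=\big|\sum_j(\psi(x^{(j)})-\pi^{(k)}(\psi))\big|$. This function is $\frac12\sqrt m\,\ell$-Lipschitz, and $\pi(\phi)\le\sqrt{m\,\pi^{(k)}(\psi^2)}$. Given the tableau, the scheme acts separately on each block. Jensen's inequality therefore gives $(\pi\mathsf Q)(\phi)\ge m\,\mathbb E_{\rm tab}|\mathcal D|$. Averaging over $\psi$ and using (20) and (24), we find
$$\mathbb E_\psi\mathcal W_2(\pi\mathsf Q,\pi)\ge\frac{2\sigma}\ell\Big(\sqrt m\,\sigma e^{-14\sqrt s}-C\Big).$$
Here $2\sigma/\ell=1/(C_1\sqrt\Lambda\,\omega)$ and $\sqrt m\,\sigma\ge\sqrt d\,h/(Ct\sqrt\Lambda)$. As $d\ge h^{-3}$, the first term in parentheses exceeds twice the second when $c$ is small. Some realization of $\psi$ therefore satisfies
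$$\mathcal W_2(\pi\mathsf Q,\pi)\ge e^{-C\sqrt s}\sqrt d\,h^{3/2}/\Lambda.\tag{25}$$

Finally, synchronous coupling shows that $\mathsf Q$ is $C$-Lipschitz for $\mathcal W_2$. For RT-LMC this uses $\|\nabla^3\psi\|\,\|\Gamma^{(j)}\|_2\le h^{3/2}\omega\le1$ in each block. Hence, for all $\nu$ and $n$,
$$\mathcal W_2(\pi\mathsf Q,\pi)\le C\,\mathcal W_2(\nu\mathsf Q^n,\pi)+\mathcal W_2(\nu\mathsf Q^{n+1},\pi).$$
Take the upper limit in $n$ and use (25). Since $\Lambda=\log2$ for $\mathcal U_d$ and $\Lambda\le C\log(1/h)$ for $\mathcal U_d'$, the theorem follows. ∎
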